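\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\mfm}{\mathfrak{m}}
\newcommand{\mfp}{\mathfrak{p}}
\newcommand{\as}{\qquad \mbox{\rm a.s.}}
\DeclareMathOperator{\mscv}{mscv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\title{Opportunistic Approachability for Adaptive Conformal Inference:\\ A Short Proof through Convex Cells}
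\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the main theorem of \citet{PS} on adaptive conformal inference [ACI]. Their strategy responds to calibrated forecasts, and the theorem states that its average miscoverage and average interval length approach a target set adapted to any convex restriction obeyed by the opponent. The existing proof first transfers the restriction to the forecasts, through finer and finer coverings of the simplex. We prove the same theorem without this transfer. The forecasts that lead to a given action form a convex cell, so they may be replaced by their average. One such average per action and one convergent subsequence then suffice, in the manner of \citet{FV}. The only probabilistic tool is the law of large numbers for bounded martingale differences, and calibration is used on finitely many sets only. As a separate complement, we give a short proof for general games and measurable response functions.
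\end{abstract}

\section{Introduction}

Conformal inference \citep{VGS} turns a point predictor into prediction sets whose coverage is guaranteed for exchangeable data. Adaptive conformal inference [ACI], due to \citet{GC}, dispenses with exchangeability by tuning the level of these sets online. The learner then has two aims: to miss the outcome in at most a fraction $\alpha$ of the rounds (\emph{validity}), and to keep the intervals short (\emph{efficiency}).

\citet{PS} encode both aims in a finite game with vector payoffs and propose a strategy for it, called BO-ACI. Their main theorem, in Section~4.3 of their article, says that if the mixed actions of the opponent stay close on average to a convex set $Q$, unknown to the learner, then the average payoff approaches a set $\cC_{\alpha,Q}$ built from the responses to $Q$. In this work, we prove that theorem by a shorter argument, for the same strategy, the same opponents, and the same target.

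\subsection{Related Works}

\paragraph{Opportunistic approachability.}
Approachability goes back to \citet{Bl}, and \citet{Pe} obtained it by responding to calibrated forecasts. \citet{BMS} showed that such strategies exploit restrictions on the opponent. Their analysis rests on a transfer lemma (their Lemma~6): calibrated forecasts of a $Q$--restricted opponent are themselves $Q$--restricted. The closest work to ours, and the simplest earlier proof that we know of, is Appendices~A.1--A.3 of \citet{PS}, which streamlines that analysis and keeps the transfer lemma. \citet{MMOSZ} obtain rates for opportunistic approachability without calibration. They do so with different, epoch-based strategies, so their analysis does not cover BO-ACI.

\paragraph{Calibration and convex cells.}
Our method is borrowed from the proof by \citet{FV} that calibrated learning leads to correlated equilibria. They take a limit of the empirical distributions of play, condition on an action, and use the convexity of the set of forecasts to which this action is a best response. That unbiasedness on best-response regions suffices to control swap regret is developed by \citet{NRRX} and \citet{RS}. The convexity of the level sets of a quantile is classical as well (see \citealp{Gn}). What we add is the observation that these ideas also handle the restriction to $Q$, and make the transfer lemma unnecessary.

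\subsection{Contributions and Outline}

\paragraph{(i) A short proof of the main theorem.}
Section~\ref{sec:setting} recalls the setting and states the theorem. Section~\ref{sec:proof} contains the whole proof, followed by a comparison with the earlier one.

\paragraph{(ii) A complement on general response functions.}
Section~\ref{sec:general} considers games in which the cells need not be convex. There, one projection inequality replaces the coverings in the proof of the transfer lemma. This part is proved in Appendix~\ref{app:general} and is not used in (i).

\paragraph{Notation.}
The simplex of probability distributions on a finite set $S$ is $\Delta(S) \subseteq \R^S$, and $\bdelta_s$ is the Dirac mass at $s$. Norms are Euclidean. We write $\cl$ for closure and $\conv$ for convex hull. For a non-empty set $K$, let $d(u,K) = \inf_{v \in K} \|u-v\|$. This function of $u$ is continuous, and it is convex when $K$ is convex. We write $u_T \to K$ for $d(u_T,K) \to 0$. By the Bolzano--Weierstrass theorem, this holds whenever $(u_T)$ is bounded and all its limit points lie in $K$.

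\section{Reminder: ACI as a Repeated Game, and the BO-ACI Strategy}
\label{sec:setting}

The definitions in this section are those of \citet{PS}.

\paragraph{The game.}
A fixed predictor and $n-1$ fixed calibration scores determine nested prediction intervals, indexed by the miscoverage levels $a \in \cA = \{0,1/n,\ldots,1\}$. The interval of level $a$ has a finite length $\ell(a)$, the same at every round. An outcome is summarized by the smallest level $b \in \cB = \cA \setminus \{0\}$ whose interval misses it. The payoff and its linear extension to $\bq \in \Delta(\cB)$ are
\[
m(a,b) = \begin{pmatrix} \indic_{b \leq a} \\ \ell(a) \end{pmatrix}
\qquad \mbox{and} \qquad
m(a,\bq) = \sum_{b \in \cB} q_b \, m(a,b)\,.
\]
Fix $\alpha \in (0,1)$ and let $F_{\bq}(a) = \sum_{b \leq a} q_b$, so that $F_{\bq}(0)=0$. The response to $\bq$ and its payoff are
\[
\mscv(\alpha,\bq) = \max\bigl\{ a \in \cA : F_{\bq}(a) \leq \alpha \bigr\}
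\qquad \mbox{and} \qquad
m^\star(\bq) = m\bigl(\mscv(\alpha,\bq),\bq\bigr)\,.
\]

\paragraph{The strategy.}
At round $t$, an auxiliary forecaster outputs $\bz_t \in \Delta(\cB)$, possibly at random, and BO-ACI plays
\[
a_t = \mscv(\alpha,\bz_t)\,.
\]
Simultaneously, the opponent draws $b_t$ from a distribution $\bq_t$ that may depend on the past; $b_t$ is then revealed. Thus, if $\cH_t$ is the $\sigma$--algebra generated by everything before round $t$ together with $\bz_t$ and $\bq_t$, then $a_t$ is $\cH_t$--measurable and
\begin{equation}
\label{eq:protocol}
\E\bigl[\bdelta_{b_t} \,\big|\, \cH_t\bigr] = \bq_t\,.
\end{equation}
In its first round, BO-ACI responds to the uniform distribution. We take this distribution as $\bz_1$, which changes none of the limits below.

\begin{definition}[calibrated forecaster]
\label{def:cal}
A forecaster is calibrated if, against every opponent and for every Borel set $G \subseteq \Delta(\cB)$,
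\[
\frac{1}{T} \sum_{t=1}^T \indic_{\bz_t \in G} \, (\bz_t - \bdelta_{b_t}) \longrightarrow 0 \as
\]
\end{definition}

\begin{definition}[$Q$--restricted opponent and target set]
\label{def:Q}
Let $Q \subseteq \Delta(\cB)$ be non-empty and convex. The opponent is $Q$--restricted if
\begin{equation}
\label{eq:restr}
\frac{1}{T} \sum_{t=1}^T d(\bq_t,Q) \longrightarrow 0 \as
\end{equation}
The associated target is the closed convex set
\[
\cC_{\alpha,Q} = \bigcap_{\eta > 0} \cC^\eta_{\alpha,Q}\,,
\qquad \mbox{where} \qquad
\cC^\eta_{\alpha,Q} = \cl \conv \bigl\{ m^\star(\bq) : \bq \in \Delta(\cB),\ d(\bq,Q) \leq \eta \bigr\}\,.
\]
\end{definition}

\begin{theorem}[{\citealp[Section~4.3]{PS}}]
\label{th:main}
Let BO-ACI use any level $\alpha \in (0,1)$ and any calibrated forecaster. For every convex set $Q \subseteq \Delta(\cB)$ and every $Q$--restricted opponent,
\[
\overline{m}_T = \frac{1}{T} \sum_{t=1}^T m(a_t,b_t) \longrightarrow \cC_{\alpha,Q} \as
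\]
\end{theorem}

We rely on one standard result, which follows from the inequality of \citet{Az} and the Borel--Cantelli lemma, applied to each coordinate.

\begin{fact}[law of large numbers for martingale differences]
\label{fact:lln}
Let $(X_t)_{t \geq 1}$ be uniformly bounded random vectors of $\R^d$, with $X_t$ being $\cH_{t+1}$--measurable and $\E[X_t \mid \cH_t] = 0$. Then $\frac{1}{T}\sum_{t=1}^T X_t \to 0$ almost surely.
\end{fact}

\section{First Contribution: A Short Proof of Theorem~\ref{th:main}}
\label{sec:proof}

\subsection{Convexity of the Cells, and the Proof}

\begin{lemma}
\label{lm:cells}
For each $a \in \cA$, the cell $R_a = \{ \bq \in \Delta(\cB) : \mscv(\alpha,\bq) = a \}$ is convex and Borel.
\end{lemma}

\begin{proof}
It is cut out of the simplex by the conditions $F_{\bq}(a) \leq \alpha$ and $F_{\bq}(a') > \alpha$ for all $a' > a$ in $\cA$. These are finitely many linear inequalities in $\bq$.
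\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Almost surely, for all $a \in \cA$,
\begin{equation}
\label{eq:two}
\frac{1}{T} \sum_{t=1}^T \indic_{a_t = a} \, (\bz_t - \bdelta_{b_t}) \longrightarrow 0
\qquad \mbox{and} \qquad
\frac{1}{T} \sum_{t=1}^T \indic_{a_t = a} \, (\bq_t - \bdelta_{b_t}) \longrightarrow 0\,.
\end{equation}
The first limit is calibration on $R_a$, and the second is Fact~\ref{fact:lln}, which applies by~\eqref{eq:protocol}. Fix a realization on which \eqref{eq:restr} and~\eqref{eq:two} hold, and a limit point $u$ of the bounded sequence $(\overline{m}_T)$. We must show that $u \in \cC_{\alpha,Q}$.

\medskip
\emph{Step 1: Conditioning on the action.}
Let $\pi_T \in \Delta(\cA \times \cB)$ be the empirical distribution of $(a_t,b_t)_{t \leq T}$. By compactness, there is a subsequence along which $\overline{m}_T \to u$ and $\pi_T$ tends to some $\pi$. All limits below are taken along it. Let $p_a = \sum_b \pi(a,b)$ and, when $p_a > 0$, let $\brho_a = \pi(a,\cdot\,)/p_a \in \Delta(\cB)$. Then
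\[
u = \sum_{a,b} \pi(a,b) \, m(a,b) = \sum_{a \,:\, p_a > 0} p_a \, m(a,\brho_a)\,.
\]
As $\cC_{\alpha,Q}$ is convex, it suffices to show that $m(a,\brho_a) \in \cC_{\alpha,Q}$ whenever $p_a > 0$.

\medskip
\emph{Step 2: Averaging within a cell.}
Fix such an $a$. Let $N_T$ be the number of rounds $t \leq T$ with $a_t = a$, so that $N_T/T \to p_a > 0$. Let $\overline{\bz}_T$ and $\overline{\bq}_T$ be the averages of $\bz_t$ and $\bq_t$ over these rounds. The average of $\bdelta_{b_t}$ over them is $(T/N_T)\,\pi_T(a,\cdot\,)$, which tends to $\brho_a$. Multiplying~\eqref{eq:two} by $T/N_T$ therefore gives
\[
\overline{\bz}_T \longrightarrow \brho_a \qquad \mbox{and} \qquad \overline{\bq}_T \longrightarrow \brho_a\,.
\]
By convexity of $d(\,\cdot\,,Q)$ and by~\eqref{eq:restr},
\[
d(\overline{\bq}_T,Q) \leq \frac{1}{N_T} \sum_{t=1}^T d(\bq_t,Q) \longrightarrow 0\,,
\qquad \mbox{hence also} \qquad d(\overline{\bz}_T,Q) \longrightarrow 0\,.
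\]
So, for each $\eta > 0$, the point $m^\star(\overline{\bz}_T)$ eventually lies in the closed set $\cC^\eta_{\alpha,Q}$. Now, $\overline{\bz}_T$ is an average of points of $R_a$, and thus belongs to $R_a$ by Lemma~\ref{lm:cells}. Consequently,
\[
m^\star(\overline{\bz}_T) = m(a,\overline{\bz}_T) \longrightarrow m(a,\brho_a)\,.
\]
It follows that $m(a,\brho_a) \in \cC^\eta_{\alpha,Q}$ for all $\eta > 0$, that is, $m(a,\brho_a) \in \cC_{\alpha,Q}$.
\end{proof}

\subsection{Comparison to the Earlier Proof}

The proof by \citet{PS} has four parts:
\begin{enumerate}
\item[(a)] the transfer lemma $\frac{1}{T}\sum_{t \leq T} d(\bz_t,Q) \to 0$, proved first for finitely-valued forecasts and then, in general, through disjoint $\varepsilon$--coverings of the simplex for every $\varepsilon > 0$ (their Appendix~A.1);
\item[(b)] the replacement of outcomes by forecasts in the payoffs, by calibration on the cells $R_a$ (their Appendix~A.2, Step~1);
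\item[(c)] the removal, by Markov's inequality, of the rounds with a forecast far from $Q$, and a bound on the effect of renormalizing the average (their Appendix~A.2, Step~2);
\item[(d)] the convergence of $\cC^\eta_{\alpha,Q}$ to $\cC_{\alpha,Q}$ in Hausdorff distance (their Appendix~A.3).
\end{enumerate}
We keep the cells from (b). From (a), we keep the martingale limit and the convexity of $d(\,\cdot\,,Q)$, which we apply directly on these cells. The transfer lemma, its coverings, and part (c) disappear, because Lemma~\ref{lm:cells} lets us evaluate $m^\star$ at an average forecast instead of at each forecast. Part (d) disappears because a limit point can be tested against each $\cC^\eta_{\alpha,Q}$ separately.

\begin{remark}[a weaker assumption suffices]
\label{rk:weak}
Our proof uses Definition~\ref{def:cal} only for the finitely many sets $G = R_a$, so Theorem~\ref{th:main} holds for every forecaster calibrated on these sets. The conclusion of the transfer lemma does not follow from the limits that we use. Indeed, let the forecasts alternate between two distinct points $\bz,\bz'$ of one cell, let the $b_t$ be i.i.d.\ with law $\bq = (\bz+\bz')/2$, and take $Q = \{\bq\}$. Then \eqref{eq:restr} and~\eqref{eq:two} hold almost surely, while the forecasts remain at distance $\|\bz-\bz'\|/2$ from $Q$.
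\end{remark}

\section{Second Contribution: General Response Functions}
\label{sec:general}

\citet[Appendix~D.1]{PS} also prove a version of the theorem of \citet{BMS} for general games, where Lemma~\ref{lm:cells} may fail. This version admits a short proof too, which uses calibration on all Borel sets.

Let $\cA$ and $\cB$ be any finite sets, let $\mfm : \cA \times \cB \to \R^d$ be extended bilinearly, and let $\mfp^\star : \Delta(\cB) \to \Delta(\cA)$ be Borel measurable. Given $\cH_t$, the actions $a_t$ and $b_t$ are now drawn independently from $\mfp^\star(\bz_t)$ and $\bq_t$. Set $\mfm^\star(\bq) = \mfm\bigl(\mfp^\star(\bq),\bq\bigr)$, and define $\cC_Q^\eta$ and $\cC_Q$ as in Definition~\ref{def:Q}, with $\mfm^\star$ in place of $m^\star$.

\begin{theorem}[\citealp{BMS}, in the version of \citealp{PS}]
\label{th:general}
If the forecaster is calibrated, then for every convex set $Q \subseteq \Delta(\cB)$ and every $Q$--restricted opponent,
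\[
\overline{\mfm}_T = \frac{1}{T}\sum_{t=1}^T \mfm(a_t,b_t) \longrightarrow \cC_Q \as
\]
\end{theorem}

The proof, located in Appendix~\ref{app:general}, obtains the transfer lemma by testing the forecast errors against the vector that joins $Q$ to the forecast.

\section{Discussion and Future Work}

The proof of Section~\ref{sec:proof} uses no property of the lengths $\ell(a)$ or of the indicators $\indic_{b \leq a}$. It applies to any finite game with a pure response function whose cells are convex Borel sets. The opportunistic behavior of BO-ACI thus comes down to two convexity properties, that of $Q$ and that of the level sets of a quantile.

\paragraph{Future work.}
Like Theorem~\ref{th:main} itself, our argument is asymptotic; we did not study rates or approximately calibrated forecasters. Remark~\ref{rk:weak} suggests running BO-ACI with a forecaster designed to be unbiased on a short list of events, such as those of \citet{NRRX}, and deriving finite-time guarantees for the resulting strategy.

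\appendix

\section{Proof of Theorem~\ref{th:general} of Section~\ref{sec:general}}
\label{app:general}

Testing calibration against functions, as in Step~1, is the viewpoint of \citet{KF}. Step~2 uses the projection inequality behind the strategy of \citet{Bl}. Step~3 is a condensed form of the Markov argument of \citet{PS}.

\begin{proof}
\emph{Step 1: Test functions.}
We claim that for every bounded Borel function $f : \Delta(\cB) \to \R$,
\begin{equation}
\label{eq:test}
\frac{1}{T} \sum_{t=1}^T f(\bz_t) \, (\bz_t - \bq_t) \longrightarrow 0 \as
\end{equation}
For indicator functions, this follows from Definition~\ref{def:cal} and Fact~\ref{fact:lln}. By linearity, it holds for the finitely-valued functions $\lfloor kf \rfloor/k$, for all integers $k \geq 1$. These are within $1/k$ of $f$, and $\|\bz_t - \bq_t\| \leq \sqrt{2}$. Almost surely, the norm of the average in~\eqref{eq:test} thus has a limit superior at most $\sqrt{2}/k$ for every $k$, which proves the claim.

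\medskip
\emph{Step 2: The forecasts are close to $Q$.}
Let $P$ be the Euclidean projection onto $\cl(Q)$ and let $g(\bz) = \bz - P(\bz)$. The function $g$ is continuous, and $\|g(\bz)\| = d(\bz,Q) \leq \sqrt{2}$. For all $\bz,\bq \in \Delta(\cB)$, the projection inequality $\langle g(\bz), P(\bq) - P(\bz) \rangle \leq 0$ gives
\[
d(\bz,Q)^2 \leq \bigl\langle g(\bz), \bz - P(\bq) \bigr\rangle \leq \bigl\langle g(\bz), \bz - \bq \bigr\rangle + \sqrt{2}\, d(\bq,Q)\,.
\]
Average this inequality over the pairs $(\bz_t,\bq_t)$. By~\eqref{eq:test}, applied to the coordinates of $g$, and by~\eqref{eq:restr},
\begin{equation}
\label{eq:transfer}
\frac{1}{T} \sum_{t=1}^T d(\bz_t,Q)^2 \longrightarrow 0 \as
\end{equation}

\medskip
\emph{Step 3: Conclusion.}
By Fact~\ref{fact:lln}, and then by~\eqref{eq:test} applied to the coordinates of $\mfp^\star$,
\begin{equation}
\label{eq:payoff}
\overline{\mfm}_T = \frac{1}{T} \sum_{t=1}^T \mfm\bigl(\mfp^\star(\bz_t),\bq_t\bigr) + o(1) = \frac{1}{T} \sum_{t=1}^T \mfm^\star(\bz_t) + o(1) \as
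\end{equation}
Let $D = 2\max_{a,b} \|\mfm(a,b)\|$. For all $\eta > 0$ and $\bz \in \Delta(\cB)$,
\[
d\bigl(\mfm^\star(\bz),\cC_Q^\eta\bigr) \leq \frac{D}{\eta^2} \, d(\bz,Q)^2\,,
\]
since the left-hand side is zero if $d(\bz,Q) \leq \eta$ and is at most $D$ otherwise. On any realization satisfying \eqref{eq:transfer} and~\eqref{eq:payoff}, the convexity of $d(\,\cdot\,,\cC_Q^\eta)$ then yields $\overline{\mfm}_T \to \cC_Q^\eta$ for all $\eta > 0$. Every limit point of the bounded sequence $(\overline{\mfm}_T)$ therefore lies in all the closed sets $\cC_Q^\eta$, hence in $\cC_Q$.
\end{proof}

\end{document}
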